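# A short convergence proof for the damped preconditioned Polak–Ribière method

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Baali, Caliciotti, Fasano and Roma proved that their damped preconditioned Polak–Ribière method has a stationary limit point. Their setting is a compact level set containing the iterates, a Lipschitz gradient, uniformly bounded and uniformly positive definite preconditioners, and a linesearch under which the steps and the normalized directional derivatives tend to zero. We derive this result from one identity: if the gradients stayed away from zero, the squared length of the search direction would eventually fall by a fixed amount at every iteration. Like the original proof, ours needs a growth restriction on the damping parameter, which every bounded choice satisfies. An example shows that this restriction, left unstated in the original, cannot be dropped. In the same setting, the argument also covers their second damped vector with weights in $[0,1]$, a case they left open.

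**Keywords** Unconstrained optimization, Polak–Ribière method, preconditioning, damping, global convergence.

## 1 Introduction

We are concerned with Nonlinear Conjugate Gradient (NCG) methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and possibly nonconvex. Powell [8] showed that the Polak–Ribière (PR) method with exact linesearches drives a subsequence of gradients to zero, under standard smoothness assumptions, provided that the steps tend to zero. The mechanism is that a short step produces a small PR coefficient. This observation also underlies the analysis of Gilbert and Nocedal [4]. Convergence conditions for inexact linesearches, and procedures enforcing them, were given by Grippo and Lucidi [5, 6].

Al-Baali, Caliciotti, Fasano and Roma [1] introduced a damped preconditioned version of the method, called D-PR-PNCG. Their main theoretical result, Proposition 1 of [1], extends to it a theorem on the standard PR method, for which they refer to [7]. Their proof is by contradiction. After estimating the PR coefficient, it takes four steps:

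- it derives a contractive recursion for the lengths of the search directions;
- it solves this recursion by a separate lemma, to show that the directions are bounded;
- it uses this bound to obtain two auxiliary limits from the linesearch conditions;
- it returns to the definition of the direction, multiplies by the gradient and passes to the limit.

We keep the initial estimate of the coefficient and replace these four steps with the expansion of one square. The definition of the direction is used once, and no lemma, boundedness of the directions or auxiliary limit is needed.

Squaring the direction recurrence is a known device. Without preconditioning, it was used by Dai and Yuan [3] and by Dai, Han, Liu, Sun, Yin and Yuan [2], who estimate normalized lengths of the directions and then invoke the Zoutendijk condition. Here the squared length itself serves as a decreasing potential. We are not aware of an earlier proof of the present result along these lines.

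Section 2 defines the method, and Section 3 contains the convergence proofs. Section 4 shows why the damping parameter must be restricted, and Section 5 concludes.

Throughout, $g=\nabla f$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The norm $\|\cdot\|$ is Euclidean, and $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2 Preliminaries

### 2.1 The D-PR-PNCG algorithm

Let $M_k=M(x_k)$ be symmetric positive definite preconditioners. Starting from $x_1$ and $p_1=-M_1g_1$, the method computes

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=-M_{k+1}g_{k+1}+\beta_kp_k, \tag{2.2}$$

where $\alpha_k>0$ is a steplength and

$$\beta_k=\frac{\widehat y_k^{\top}M_{k+1}g_{k+1}}{g_k^\top M_kg_k}. \tag{2.3}$$

### 2.2 The damped vectors

The vector $\widehat y_k$ is a modification of $y_k$ in the spirit of Powell [9]. For D-PR-PNCG it is

$$\widehat y_k=\varphi_ky_k+(1-\varphi_k)\eta_ks_k, \tag{2.4}$$

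where $\eta_k\ge1$ and, for a fixed $\sigma\in(0,1]$,

$$\varphi_k=\begin{cases}\dfrac{\sigma\eta_k\|s_k\|^2}{\eta_k\|s_k\|^2-s_k^\top y_k}, & \text{if } s_k^\top y_k<(1-\sigma)\|s_k\|^2,\\[2mm] 1,&\text{otherwise.}\end{cases} \tag{2.5}$$

In the first case the denominator exceeds the positive numerator, so $\varphi_k\in(0,1]$ always. The convergence proof uses nothing else about (2.5).

The parameter $\eta_k$ is chosen by the user. We require

$$\lim_{k\to\infty}(1-\varphi_k)\eta_k\|s_k\|=0. \tag{2.6}$$

When the steps tend to zero, this holds for every bounded sequence $\{\eta_k\}$, including the constant values used in [1]. Condition (2.6) is not listed in Proposition 1 of [1], but the proof there relies on it. Indeed, under the other hypotheses, (2.6) is equivalent to the claim made there that inequality (4.28) eventually holds for any given $q\in(0,1)$. Section 4 shows that the proposition is false if $\eta_k$ is unrestricted.

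A second damped vector proposed in [1] is

$$\widehat y_k=\varphi_ky_k-(1-\varphi_k)\alpha_kg_k. \tag{2.7}$$

The convergence analysis for this choice was left there to future work.

## 3 Convergence properties of the D-PR-PNCG method

We work under the assumption of [1].

**Assumption 1**

a) The function $f$ is in $C^1(\mathbb R^n)$, and $\mathcal L_1=\{x: f(x)\le f(x_1)\}$ is compact.

b) The gradient $g$ is Lipschitz continuous, with constant $L$, on an open ball $\mathcal B_r\supset\mathcal L_1$.

c) There are $\lambda,\Lambda>0$ such that $\lambda I\preceq M(x)\preceq\Lambda I$ for all $x\in\mathcal B_r$.

**Proposition 1** *Let Assumption 1 hold, and let $\{x_k\}$ be an infinite sequence, with $g_k\neq0$, generated by (2.2)–(2.5) with $\eta_k$ satisfying (2.6). Suppose that*

*(i) $x_k\in\mathcal L_1$ for all $k$;*

*(ii) $|g_k^\top p_k|/\|p_k\|\to0$;*

*(iii) $\alpha_k\|p_k\|\to0$.*

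*Then $\liminf_{k\to\infty}\|g_k\|=0$, and $\{x_k\}$ has a stationary limit point.*

*Proof:* Suppose that $\|g_k\|\ge\varepsilon>0$ for all large $k$. By (iii) and (2.6),

$$\|\widehat y_k\|\le L\|s_k\|+(1-\varphi_k)\eta_k\|s_k\|\to0 .$$

In (2.3), the vector $M_{k+1}g_{k+1}$ is bounded by (i) and Assumption 1, and the denominator is eventually at least $\lambda\varepsilon^2$. Hence $\beta_k\to0$.

Square both sides of $p_{k+1}+M_{k+1}g_{k+1}=\beta_kp_k$ in the inner product defined by $M_{k+1}^{-1}$:

$$p_{k+1}^\top M_{k+1}^{-1}p_{k+1}+g_{k+1}^\top M_{k+1}g_{k+1}+2g_{k+1}^\top p_{k+1}=\beta_k^2\,p_k^\top M_{k+1}^{-1}p_k. \tag{3.8}$$

For large $k$, the first two terms sum to at least $\|p_{k+1}\|^2/\Lambda+\lambda\varepsilon^2$. By (ii) and $ab\le\frac12(a^2+b^2)$, the third term cancels at most half of this amount:

$$2|g_{k+1}^\top p_{k+1}|\le\varepsilon\sqrt{\lambda/\Lambda}\,\|p_{k+1}\|\le\tfrac12\left(\|p_{k+1}\|^2/\Lambda+\lambda\varepsilon^2\right).$$

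Thus (3.8), multiplied by $2\Lambda$, gives

$$\|p_{k+1}\|^2+\lambda\Lambda\varepsilon^2\le\frac{2\Lambda}{\lambda}\,\beta_k^2\,\|p_k\|^2. \tag{3.9}$$

Since $\beta_k\to0$, the nonnegative number $\|p_k\|^2$ eventually falls by at least $\lambda\Lambda\varepsilon^2$ at every iteration, which is impossible.

So $g_k\to0$ along a subsequence. This subsequence of iterates has a limit point in the compact set $\mathcal L_1$, which is stationary by continuity of $g$. □

Geometrically, (3.8) is Pythagoras' theorem with a small error. Condition (ii) makes $p_{k+1}$ and $M_{k+1}g_{k+1}$ almost orthogonal in the inner product used above. The hypotenuse $\beta_kp_k$ must then be about as long as either leg, at least, and this cannot persist when $\beta_k\to0$.

The derivation of (3.9) does not use the formula for $\beta_k$, so it also applies to the second damped vector.

**Proposition 2** *Let Assumption 1 hold, and let $\{x_k\}$ be an infinite sequence, with $g_k\ne0$, generated by (2.2), (2.3) and (2.7) with any $\varphi_k\in[0,1]$. If (i)–(iii) hold, then $\liminf_{k\to\infty}\|g_k\|=0$, and $\{x_k\}$ has a stationary limit point.*

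*Proof:* Suppose that $\|g_k\|\ge\varepsilon>0$ for all large $k$, and let $\Gamma=\max_{\mathcal L_1}\|g\|$. Since $\alpha_k\|p_k\|=\|s_k\|$, formulae (2.3) and (2.7) give, for large $k$,

$$|\beta_k|\,\|p_k\|\le\frac{\Lambda\Gamma}{\lambda\varepsilon^2}\,\|s_k\|\,\big(L\|p_k\|+\Gamma\big).$$

As $\|s_k\|\to0$, the right-hand side of (3.9) is eventually at most $\|p_k\|^2+\frac12\lambda\Lambda\varepsilon^2$. Hence $\|p_k\|^2$ eventually falls by at least $\frac12\lambda\Lambda\varepsilon^2$ at every iteration, which is impossible. The limit point is obtained as before. □

The rule for $\varphi_k$ attached to (2.7) in [1, (3.20)] gives $\varphi_k\in(0,1]$ whenever $p_k$ is a descent direction. Proposition 2 therefore covers that rule when the directions are descent directions.

## 4 The restriction on the damping parameter

This section is not needed for the proofs above. It shows that (2.6) cannot be deleted from Proposition 1, even for a strongly convex quadratic with a constant preconditioner and exact linesearches.

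**Example 1** Fix $\sigma\in(0,1)$ and $0<c<1-\sigma$. In $\mathbb R^2$, take

$$f(x)=\tfrac c2\|x\|^2,\qquad M(x)\equiv M=\operatorname{diag}(1,2),\qquad x_1=(1,1)^\top .$$

Assumption 1 holds. We use exact linesearches, so that

$$g_{k+1}^\top p_k=0,\qquad \|s_k\|=\frac{|g_k^\top p_k|}{c\,\|p_k\|}. \tag{4.10}$$

The first step gives $x_2=(2/5,-1/5)^\top$. Since $y_k=cs_k$, the first case of (2.5) applies whenever $s_k\ne0$. It yields $\widehat y_k=(1-\sigma)\eta_ks_k$, and hence

$$\beta_k=(1-\sigma)\,\eta_k\,\frac{s_k^\top Mg_{k+1}}{g_k^\top Mg_k}.$$

We choose the $\eta_k$ inductively so that every $p_k$ is a descent direction and

$$\|s_{k+1}\|\le 2^{-k}/10,\qquad k\ge1. \tag{4.11}$$

The direction $p_1$ is a descent direction. Suppose that $p_k$ is one too, and that (4.11) holds for all smaller indices. Then $s_k\neq0$ and $\|x_{k+1}-x_2\|<1/10$, so both coordinates of $x_{k+1}$ are nonzero. Therefore $Mg_{k+1}$ is not parallel to $g_{k+1}=cx_{k+1}$. In the plane, the vectors orthogonal to $s_k$ are exactly the multiples of $g_{k+1}$, so $s_k^\top Mg_{k+1}\ne0$.

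It follows that $\|p_{k+1}\|\to\infty$ as $\eta_k\to\infty$, while

$$g_{k+1}^\top p_{k+1}=-g_{k+1}^\top Mg_{k+1}<0$$

does not depend on $\eta_k$. Thus $p_{k+1}$ is a descent direction and, by (4.10), a sufficiently large $\eta_k\geq 1$ gives (4.11). This completes the induction.

Condition (i) holds because $f$ decreases, and (ii) and (iii) follow from (4.10) and (4.11). The steps also satisfy the strong Wolfe conditions, for any sufficient decrease parameter at most $1/2$. Nevertheless, all iterates from $x_2$ on lie within $1/10$ of $x_2$, so $\|g_k\|\ge c/10$ for every $k$.

## 5 Conclusions and future works

The convergence theorem of [1] follows from the limit $\beta_k\to0$ and the identity (3.8), under the hypotheses that its original proof uses. The same identity handles the second damped vector of [1], and Example 1 shows that the restriction on $\eta_k$ cannot be omitted.

As in [1], conditions (i)–(iii) are assumed of the linesearch. It would be useful to know whether the procedures of [5, 6] can be adapted to enforce them for the damped methods at low cost.
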